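\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dx}{\,\mathrm{d}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{No Stein without Shame:\\[4pt]
Admissibility of Self-Consistent Plug-in Forecasts}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A sequence of estimators is \emph{self-consistent} if it is a martingale
when each new observation is drawn from the model fitted to the earlier
ones. We determine which such sequences are admissible for a normal mean
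in $\R^d$. If two consecutive estimators are admissible and satisfy this
martingale identity, both are linear: they are posterior means under one
Gaussian prior, flat in at most two directions. No smoothness, symmetry,
or growth condition is assumed. For $d\ge3$, self-consistency,
admissibility, and bounded risk are therefore incompatible.

Any two of the three can be had. We construct a self-consistent sequence
of functions of the sample mean that dominates it at every sample size,
and another that stays within $O(1/n)$ of Stein's admissible
harmonic-prior estimator. Finally, in every regular one-parameter
exponential family with at least three support points, and under mild
conditions on the prior, posterior means are self-consistent exactly when
the prior is conjugate. The Bernoulli model is the only exception.
\end{abstract}

\section{Introduction}

Estimate the mean of $N_d(\theta,I)$ by $\bar X_n$, simulate the next
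observation from $N_d(\bar X_n,I)$, and estimate again. On average the
estimate does not move. Yet for $d\ge3$ it is inadmissible, and
generalized Bayes shrinkage improves on it at every $\theta$
\citep{brown,stein}. Can the improvement be chosen so that it is
admissible and still has no drift under its own forecasts?

The question comes from \citet{pz}, who distinguish admissibility at each
sample size (their C1, or ``no shame''), Bayes coherence under a single
prior (C2), and self-consistency (C3). They show that the Bernoulli
plug-in rule $S_n/n$ has (C3) without (C1) under log loss, and replace it
by $(S_n+\frac12)/(n+1)$, which has all three properties. Their separation
theorems concern different components of a predictive system and make no
claim of incompatibility. We show that the Bernoulli repair is special to
two-point data, and that in the normal model there is a real
incompatibility within a single predictor.

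\paragraph{Motivation: parametric martingale posteriors.}
Martingale posteriors \citep{fhw} quantify uncertainty by simulating
future data from a sequence of forecasts. Their parametric versions use
plug-in forecasts whose parameter estimate is a martingale
\citep{hw,fy,ard}, which is the property studied here. That literature
constructs such sequences and studies their limits. Our results say which
of them can also be admissible estimators.

The closest classical result is that of \citet{dy}: a linear posterior
mean characterizes the conjugate prior. There linearity is the hypothesis.
Here it is the conclusion, drawn from a nonlinear fixed-point identity, and
in the normal model the two estimators in that identity are not assumed to
share a prior.

We prove three results.
\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=*]
\item \emph{Rigidity.} In the normal model, one step of self-consistency
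between admissible estimators forces both to be conjugate posterior means
(Theorem~\ref{thm:rigid}). For $d\ge3$ their risk is then unbounded. Along
the way we show that an admissible estimator with an entire extension to
$\C^d$ is affine (Theorem~\ref{thm:entire}).
\item \emph{A self-consistent Stein effect.} For $d\ge3$ there are
self-consistent functions of $\bar X_n$ that dominate it at every $n$, with
a relative gain at the origin that does not vanish as $n\to\infty$
(Theorem~\ref{thm:stein}).
\item \emph{A martingale characterization of conjugacy.} In a regular
one-parameter exponential family other than the two-point one, (C2) and
(C3) hold together only for conjugate priors, among priors with a finite
mean and a density bounded below on some interval
(Theorem~\ref{thm:nef}).
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:prim} fixes definitions. Sections~\ref{sec:entire}
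and~\ref{sec:rigid} prove rigidity, Section~\ref{sec:stein} constructs the
shrinkage forecasters, Section~\ref{sec:nef} treats exponential families,
and Section~\ref{sec:disc} lists what remains open.

\section{Primitive Objects}\label{sec:prim}

The observations $X_1,X_2,\dots$ are i.i.d.\ from a natural exponential
family $\{P_\theta:\theta\in\Theta\}$ indexed by its mean. Write
$S_n=X_1+\dots+X_n$. Estimators that agree almost surely are identified.

\begin{definition}[Self-consistent forecaster]
A \emph{forecaster} is a sequence $\delta=(\delta_n)_{n\ge1}$ of
$\Theta$-valued Borel estimators $\delta_n(X_{1:n})$. It is
\emph{self-consistent at $n$} if, almost surely,
\begin{equation}\label{eq:sc}
 \int\delta_{n+1}(X_{1:n},x)\,P_{\delta_n(X_{1:n})}(\mathrm{d}x)
 =\delta_n(X_{1:n}),
\end{equation}
the integral converging absolutely. It is \emph{self-consistent} if this
holds for all $n$. We call $\delta_n$ \emph{sum-based} if it is a function
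of $S_n$, and then write $\delta_n(s)$.
\end{definition}

Until Section~\ref{sec:nef}, $P_\theta=N_d(\theta,I)$, $\Theta=\R^d$, and
$Z\sim N_d(0,I)$. The risk is
$R(\theta,\delta_n)=\E_\theta|\delta_n-\theta|^2$, twice the excess log
loss of the forecast $P_{\delta_n}$. Admissibility is among estimators, or
equivalently among plug-in forecasts. We use two classical facts.

\begin{theorem}[\citealt{brown}, Theorem 3.1.1; \citealt{cohen}]
\label{thm:classical}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item An admissible $\delta_n$ is sum-based and equals
$\nabla\log L(S_n)$, where $L(s)=\int e^{\theta\cdot s}\pi(\mathrm{d}\theta)$
for a probability measure $\pi$, and $L$ is finite on $\R^d$.
\item $A\bar X_n$ is admissible if and only if $A$ is symmetric with
eigenvalues in $[0,1]$, at most two of which equal $1$.
\end{enumerate}
\end{theorem}

In (i), $\pi$ is the generalized prior multiplied by $e^{-n|\theta|^2/2}$
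and normalized. The function $L$ extends to an entire function on $\C^d$.

\begin{definition}[Conjugate forecaster]
Let $\theta_0\in\R^d$, and let $B$ be symmetric with eigenvalues in
$[0,1]$, at most two of which equal $1$. The associated \emph{conjugate
forecaster} is
\[
 \delta_n^*=(I+(n-1)B)^{-1}\{BS_n+(I-B)\theta_0\}.
\]
\end{definition}

This is the posterior mean under the Gaussian prior centered at $\theta_0$
with variance $b/(1-b)$ along each eigenvector of $B$ with eigenvalue $b$.
The prior is flat in the directions where $b=1$.

\begin{lemma}[Affine rules]\label{lem:affine}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item The admissible affine estimators at sample size $n$ are exactly the
$\delta_n^*$.
\item Every conjugate forecaster is self-consistent.
\item Let $\delta$ be self-consistent at $n$. If
$\delta_{n+1}=\delta_{n+1}^*$, then $\delta_n=\delta_n^*$. If
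$\delta_n=\delta_n^*$ and $\delta_{n+1}$ is sum-based, then
$\delta_{n+1}=\delta_{n+1}^*$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $A\bar X_n+c$ is admissible, $A$ is symmetric by
Theorem~\ref{thm:classical}(i). The component of $c$ in $\ker(I-A)$ only
adds bias, so it vanishes and $c=(I-A)\theta_0$. Translate by $\theta_0$
and apply Theorem~\ref{thm:classical}(ii). The eigenvalues of $B$ and $A$
correspond under the increasing bijection $b\mapsto nb/(1+(n-1)b)$ of
$[0,1]$.

(ii) We have $\delta_{n+1}^*=\delta_n^*+\Gamma(X_{n+1}-\delta_n^*)$ with
$\Gamma=(I+nB)^{-1}B$.

(iii) In the first case \eqref{eq:sc} reads
$(I-\Gamma)(\delta_n-\delta_n^*)=0$, and $\|\Gamma\|\le\frac12$. In the
second, $\delta_{n+1}-\delta_{n+1}^*$ has mean zero under
$N_d(s+\delta_n^*(s),I)$ for almost every $s$. The map
$s\mapsto s+\delta_n^*(s)$ is an affine bijection, so the difference
vanishes by uniqueness of Laplace transforms.
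\end{proof}

\section{Entire Admissible Estimators}\label{sec:entire}

A Laplace transform can be zero-free on $\C^d$ without being Gaussian, as
the Poisson law shows. Excluding this requires a growth bound.
Admissibility supplies a weak one, valid along some sequence of radii in
almost every direction. The next lemma is a case of the transience
criterion of \citet{brown}; we give a direct proof. By rescaling we take
$n=1$ in this section.

\begin{lemma}[Growth along rays]\label{lem:rays}
If $\delta=\nabla\log L$ is admissible, then
$\liminf_{r\to\infty}r^{-2}\log L(r\omega)<\infty$ for almost every unit
vector $\omega$.
\end{lemma}

\begin{proof}
Put $m(x)=L(x)e^{-|x|^2/2}$. If the claim fails, there are $\epsilon>0$
and a set $Q$ of directions of positive measure such that
$m(r\omega)\ge\epsilon e^r$ for all $r\ge0$ and $\omega\in Q$. Let
$w(r)=\epsilon(e^{-1}-e^{-r})_+$, and define the bounded field
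\[
 \gamma(r\omega)=-\mathbf 1_Q(\omega)\,
 \frac{w(r)r^{1-d}}{m(r\omega)}\,\omega .
\]
Let $\rho$ be the density of $P_\theta$ divided by $m$, so that
$\nabla\rho=-(\delta-\theta)\rho$. Whenever $R(\theta,\delta)<\infty$,
integration by parts along rays gives
\begin{align*}
 R(\theta,\delta+\gamma)-R(\theta,\delta)
 &=\int_Q\int_1^\infty\Bigl(2w\,\partial_r\rho
   +\frac{w^2r^{1-d}}{m}\rho\Bigr)\dx r\dx\omega\\
 &=\int_Q\int_1^\infty\Bigl(-2\epsilon e^{-r}
   +\frac{w^2r^{1-d}}{m}\Bigr)\rho\dx r\dx\omega<0,
\end{align*}
because $w^2r^{1-d}/m\le\epsilon e^{-r}$. An admissible rule has finite
risk somewhere, so $\delta+\gamma$ dominates $\delta$, a contradiction.
\end{proof}

The second lemma belongs to the family of Marcinkiewicz theorems for ridge
functions \citep{lo}. Its reflection argument is adapted from \citet{ms}
and \citet{ef}. We need a version in which the good radii on the two
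half-lines are unrelated.

\begin{lemma}[Ridge functions]\label{lem:ridge}
Let $f$ be entire on $\C$, real and convex on $\R$, with $f(0)=0$ and
$\operatorname{Re}f(x+iy)\le f(x)$. If $\liminf_{r\to\infty}f(r)/r^2$ and
$\liminf_{r\to\infty}f(-r)/r^2$ are both finite, then $f$ is a polynomial
of degree at most two.
\end{lemma}

\begin{proof}
Put $u(x,y)=\operatorname{Re}f(x+iy)$ and fix $b>0$. There are $C>0$ and
arbitrarily large $r$ with $f(r)\le Cr^2$. On the disc with center $r/2$
and radius $r/2$ we then have $u\le Cr^2$, while at its center
$u\ge f'(0)r/2$. Harnack's inequality for $Cr^2-u$ gives $|u|\le C'r^2$ on
$\{r/2\}\times[0,2b]$ once $r\ge\max(1,8b)$. Likewise $|u|\le C'q^2$ on
$\{-q/2\}\times[0,2b]$ for arbitrarily large $q$.

The harmonic function $w(x,y)=u(x,y)-u(x,2b-y)$ is nonnegative on $y=0$
and zero on $y=b$. Since $\cos1>\frac12$, the maximum principle on
$[-q/2,r/2]\times[0,b]$ yields
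\[
 w(x,y)\ge-4C'\bigl\{r^2e^{(x-r/2)/b}+q^2e^{-(x+q/2)/b}\bigr\}\cos(y/b).
\]
Letting $r,q\to\infty$ gives $w\ge0$ for $0\le y\le b$, and hence
$\partial_yu(x,b)\le0$. As $b$ was arbitrary,
$\operatorname{Im}f'=-\partial_yu$ is a nonnegative harmonic function on
the upper half-plane that vanishes on $\R$. It is therefore a multiple of
$y$, and $f'$ is affine.
\end{proof}

\begin{theorem}[Entire admissible estimators are affine]\label{thm:entire}
If an admissible estimator of a normal mean, as a function of $S_n$, is the
restriction of an entire map $\C^d\to\C^d$, then it is affine.
\end{theorem}

\begin{proof}
The identity $\nabla L=L\delta$ extends to $\C^d$. Hence $L=e^f$ with
$f(z)=\int_0^1z\cdot\delta(tz)\dx t$ entire; the dot product is bilinear.
For real $\omega$ we have $|L((x+iy)\omega)|\le L(x\omega)$. By
Lemma~\ref{lem:rays}, applied to $\pm\omega$, the function
$\zeta\mapsto f(\zeta\omega)$ satisfies the hypotheses of
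Lemma~\ref{lem:ridge} for almost every unit $\omega$. So each homogeneous
Taylor component of $f$ of degree at least three vanishes almost everywhere
on the real sphere, and thus identically.
\end{proof}

\begin{remark}[Bootstrap smoothing]
The polynomial case of Theorem~\ref{thm:entire} follows from
Marcinkiewicz's theorem; see \citet{dp}. The general case also covers the
parametric bootstrap smoothing $x\mapsto\E\,T(x+Z/\sqrt n)$ of a rule
$T(\bar X_n)$ \citep{efron}. When defined everywhere this map is entire,
so it is inadmissible unless $T$ is affine.
\end{remark}

\section{Rigidity of Self-Consistent Forecasters}\label{sec:rigid}

\paragraph{Intuition for Theorem~\ref{thm:rigid}.}
The forecaster expects the sum to move from $s$ to $F(s)=s+\delta_n(s)$.
Self-consistency says that the inverse of $F$ is a Gaussian convolution,
hence entire. Admissibility says that $F$ is meromorphic, with poles at the
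zeros of $L$. An entire inverse rules out such poles.

\begin{lemma}[No complex zeros]\label{lem:zeros}
Let $\delta_n=\nabla\log L$ with $L$ as in
Theorem~\ref{thm:classical}\textup{(i)}, let $\delta_{n+1}$ be sum-based,
and suppose \eqref{eq:sc} holds. Then $L$ has no zeros in $\C^d$.
\end{lemma}

\begin{proof}
The map $F(s)=s+\nabla\log L(s)$ is the gradient of a smooth strongly
convex function, so it is a diffeomorphism of $\R^d$. By \eqref{eq:sc},
\[
 h(u)=\E\,\delta_{n+1}(u+Z)
 =(2\pi)^{-d/2}e^{-u\cdot u/2}
  \int e^{u\cdot t}\delta_{n+1}(t)e^{-|t|^2/2}\dx t
\]
converges absolutely for almost every real $u$. The domain of absolute
convergence is convex, so it is all of $\R^d$, and $h$ is entire. Put
$G(u)=u-h(u)$. By continuity, \eqref{eq:sc} gives
\begin{equation}\label{eq:inverse}
 h(F(s))=\nabla\log L(s),\qquad G(F(s))=s\qquad(s\in\R^d).
\end{equation}

Consequently $(\nabla L)(G(u))=L(G(u))\,h(u)$ for real $u$. Both sides are
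entire, so this holds on $\C^d$. Along each segment $t\mapsto tu$ it is a
linear differential equation for $L\circ G$. Solving it gives
$L\circ G=e^q$, where
\[
 q(u)=\log L(G(0))+\int_0^1h(tu)\cdot G'(tu)u\dx t
\]
is entire and $G'$ is the Jacobian matrix.

The map $F$ is holomorphic on $\Omega=\{z\in\C^d:L(z)\ne0\}$. This set is
connected and contains $\R^d$, so $G\circ F$ is the identity on $\Omega$
by \eqref{eq:inverse}. Therefore $L=e^{q\circ F}$ on $\Omega$. Suppose
$L(z_0)=0$. Since $L(0)=1$, the entire function $\zeta\mapsto L(\zeta z_0)$
has an isolated zero at $\zeta=1$. It also has a holomorphic logarithm on a
punctured disc around that zero, contrary to the argument principle.
\end{proof}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $d\ge1$ and $n\ge1$.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Suppose $\delta$ is self-consistent at $n$, $\delta_n$ is admissible,
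and $\delta_{n+1}$ is admissible or merely sum-based. Then $\delta_n$ and
$\delta_{n+1}$ belong to one conjugate forecaster.
\item A self-consistent sum-based forecaster that is admissible at one
sample size is conjugate.
\item A forecaster is self-consistent and admissible at every sample size
if and only if it is conjugate.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), Theorem~\ref{thm:classical}(i) and Lemma~\ref{lem:zeros} show that
$\delta_n=\nabla L/L$ is entire. It is affine by Theorem~\ref{thm:entire},
and Lemma~\ref{lem:affine} identifies both estimators. For (ii), apply (i)
and then Lemma~\ref{lem:affine}(iii) repeatedly in both directions.
Part (iii) follows from (ii) and Lemma~\ref{lem:affine}, since admissible
estimators are sum-based.
\end{proof}

\begin{corollary}[Incompatibility from dimension three]\label{cor:tri}
Let $d\ge3$, let $\delta$ be self-consistent, and suppose
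$\sup_\theta R(\theta,\delta_n)<\infty$ for some $n$. Then $\delta_n$ or
$\delta_{n+1}$ is inadmissible. If $\delta$ is sum-based, it is
inadmissible at every sample size. For $d\le2$, the sample mean is the only
self-consistent forecaster that is admissible with bounded risk at every
sample size.
\end{corollary}

\begin{proof}
The bias of $\delta_n^*$ is $(I+(n-1)B)^{-1}(I-B)(\theta_0-\theta)$. It is
bounded only if $B=I$, which is allowed only when $d\le2$.
\end{proof}

\begin{remark}[Scope of Theorem~\ref{thm:rigid}]
Some condition on $\delta_{n+1}$ is needed in (i), because the recursion
$\delta_{n+1}=\delta_n+(X_{n+1}-\delta_n)/(n+1)$ is self-consistent from
any starting estimator. Inflating the forecast variance offers no escape:
the proof applies to forecasts $N_d(\delta_n,\Sigma_n)$ with any nonrandom
positive definite $\Sigma_n$.
\end{remark}

\section{A Self-Consistent Stein Effect}\label{sec:stein}

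Corollary~\ref{cor:tri} leaves open whether self-consistent functions of
the sample mean can improve on it at all. Let $d\ge3$ and $0<a\le d-2$, and
put $U_t(x)=\log\E|x+\sqrt tZ|^{-a}$. The posterior mean under the prior
$|\theta|^{-a}\dx\theta$ is
\[
 \delta_n^a=\bar X_n+n^{-1}\nabla U_{1/n}(\bar X_n).
\]
It has risk below $d/n$ everywhere \citep{stein}, and $nR(0,\delta_n^a)$
does not depend on $n$. For $a=d-2$ it is also admissible \citep{brown}.

\paragraph{Intuition for Theorem~\ref{thm:stein}.}
The function $U$ solves $\partial_tU=\frac12(\Delta U+|\nabla U|^2)$.
Self-consistency turns out to be a splitting scheme for this equation: a
heat step followed by a Hopf--Lax step. We run the scheme backward from
$n=\infty$. It converges because it is monotone and consistent, as is
usual for such schemes \citep{bs}. For the risk bound, we show that the
superharmonicity lost in the second step is covered by the gain in the
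first.

\begin{theorem}[Self-consistent shrinkage]\label{thm:stein}
There is a self-consistent sum-based forecaster $\delta$ such that:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $|\delta_n-\delta_n^a|\le C/n$ almost surely for all $n$, with
$C=C(a,d)$;
\item $R(\theta,\delta_n)<d/n$ for all $\theta$ whenever
$n(d-2-a)\ge d(d-2)$, and for every $n\ge1$ if $a\le(d-2)/(1+\sqrt d)$.
\end{enumerate}
In particular, $nR(0,\delta_n)\to R(0,\delta_1^a)<d$.
\end{theorem}

\begin{proof}
Write $\sigma=1/(n+1)$ and $\tau=1/n-1/(n+1)$. For continuous $u$ of at
most linear growth define
\[
 \tilde u(y)=\E\,u(y+\sigma Z),\qquad
 T_nu(x)=\max_y\Bigl\{\tilde u(y)-\frac{|y-x|^2}{2\tau}\Bigr\}.
\]
Then $\|T_nu-T_nv\|_\infty\le\|u-v\|_\infty$.

\smallskip\noindent\emph{Construction.}
Every partial derivative of $e^{U_1}$ is $O((1+|x|)^{-a})$, and $e^{U_1}$
is bounded below by a multiple of $(1+|x|)^{-a}$. By scaling, the spatial
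derivatives of $U_t$ of order $j\ge1$ are uniformly $O(t^{-j/2})$. The
equation for $U$ then gives $\partial_t^2U=O(t^{-2})$. At $t=1/(n+1)$ the
maximizer in $T_nU_t(x)$ satisfies $|y-x|=O(n^{-3/2})$, so Taylor expansion
gives, uniformly in $x$,
\begin{align*}
 T_nU_t&=U_t+\tfrac12\sigma^2\Delta U_t+\tfrac12\tau|\nabla U_t|^2+O(n^{-2}),\\
 U_{t+\tau}&=U_t+\tfrac12\tau\Delta U_t+\tfrac12\tau|\nabla U_t|^2+O(n^{-2}).
\end{align*}
Since $\tau-\sigma^2=O(n^{-3})$, we obtain
$\|T_nU_{1/(n+1)}-U_{1/n}\|_\infty\le Cn^{-2}$. These errors are summable.
Hence $u_n^N=T_n\cdots T_{N-1}U_{1/N}$ converges uniformly as $N\to\infty$
to a function $u_n$, with
\[
 u_n=T_nu_{n+1},\qquad \|u_n^N-U_{1/n}\|_\infty\le C/n .
\]
Set $\delta_n=\bar X_n+n^{-1}\nabla u_n(\bar X_n)$. The next step shows
that $u_n$ is Lipschitz, so this is defined almost surely.

\smallskip\noindent\emph{Proof of (i).}
Suppose $u+(n+1)|\cdot|^2/2$ is convex. Then so is
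$\Psi=\tilde u+(n+1)|\cdot|^2/2$, and the substitution $p=(n+1)y-nx$ gives
\[
 T_nu(x)+\frac n2|x|^2
 =\max_p\Bigl\{\Psi\Bigl(\frac{nx+p}{n+1}\Bigr)-\frac{|p|^2}{2}\Bigr\},
\]
which is convex. The function $U_{1/N}+N|\cdot|^2/2$ is a log-Laplace
transform, so by induction $u_n^N+n|\cdot|^2/2$ is convex. Thus
$w=u_n^N-U_{1/n}$ becomes convex on adding $K|\cdot|^2/2$ with $K=O(n)$.
The inequality $w(x+h)\ge w(x)+\nabla w(x)\cdot h-K|h|^2/2$, at
$h=\nabla w(x)/K$, gives $|\nabla w|^2\le4K\|w\|_\infty=O(1)$. The same
holds for $u_n$, which proves (i).

\smallskip\noindent\emph{Self-consistency.}
Let $u_n$ be differentiable at $x$, with gradient $v$, and let $y$ be a
maximizer in $T_nu_{n+1}(x)$. The first-order conditions in $x$ and $y$ give
\[
 v=(y-x)/\tau=\E\,\nabla u_{n+1}(y+\sigma Z).
\]
If $\bar X_n=x$ and $X_{n+1}=\delta_n+Z$, then
$\bar X_{n+1}=x+\tau v+\sigma Z=y+\sigma Z$. Therefore
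$\E\,\delta_{n+1}=x+\tau v+v/(n+1)=\delta_n$.

\smallskip\noindent\emph{Proof of (ii).}
Put $c=(d-2)/a\ge1$. We show by backward induction that, for $n$ in the
stated range, $u=u_n^N$ is smooth, has bounded first and second
derivatives, and satisfies
\begin{equation}\label{eq:super}
 \Delta u+c|\nabla u|^2\le0 .
\end{equation}
For $u=U_{1/N}$, the function $e^{cu(x)}$ is the $L^{1/c}$ mean of the
superharmonic functions $|x+Z/\sqrt N|^{2-d}$. It is superharmonic by the
reverse Minkowski inequality, and this is \eqref{eq:super}.

Now let $u=u_{n+1}^N$ have these properties. Let $H$ be the Hessian of
$\tilde u$ at $y$, with eigenvalues $\lambda_i$. Since
$\E[Z_j\,\partial_iu(y+\sigma Z)]=\sigma H_{ij}$, Bessel's inequality gives
$\E|\nabla u(y+\sigma Z)|^2\ge|\nabla\tilde u(y)|^2+\sigma^2\sum\lambda_i^2$.
Averaging \eqref{eq:super} therefore yields
\begin{equation}\label{eq:gain}
 \sum_i(\lambda_i+c\sigma^2\lambda_i^2)+c|\nabla\tilde u(y)|^2\le0 .
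\end{equation}
Completing squares gives $\lambda_i\le(\sqrt d-1)/(2c\sigma^2)$. Also
$\sum\lambda_i\le0$, and each $\lambda_i\ge-(n+1)$ by the convexity above,
so $\lambda_i\le(d-1)(n+1)$. The first bound when $c\ge1+\sqrt d$, or the
second when $n(c-1)\ge cd$, implies
\[
 1-\tau\lambda_i\ge\frac{n+1}{cn}=\frac{\tau}{c\sigma^2}.
\]
These are the two cases in (ii). It follows that
$y\mapsto x=y-\tau\nabla\tilde u(y)$ is a diffeomorphism. So $T_nu$ is
smooth, with gradient $\nabla\tilde u(y)$ and Hessian $H(I-\tau H)^{-1}$ at
$x$, both bounded. Moreover
\[
 \frac{\lambda_i}{1-\tau\lambda_i}
 =\lambda_i+\frac{\tau\lambda_i^2}{1-\tau\lambda_i}
 \le\lambda_i+c\sigma^2\lambda_i^2 ,
\]
so \eqref{eq:gain} gives \eqref{eq:super} for $T_nu$.

By Stein's identity, the estimator built from $u=u_n^N$ has risk
\[
 \frac dn+\frac1{n^2}\E_\theta\bigl(2\Delta u+|\nabla u|^2\bigr)(\bar X_n)
 \le\frac dn-\frac{2c-1}{n^2}\,\E_\theta|\nabla u(\bar X_n)|^2 .
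\]
The gradients $\nabla u_n^N$ are uniformly bounded and, by convexity,
converge almost everywhere to $\nabla u_n$. The risk bound thus holds for
$\delta_n$ with $u=u_n$. Its last term is nonzero, because $u_n$ is at
bounded distance from the unbounded function $U_{1/n}$.
\end{proof}

For $d\ge3$ we now have a sum-based witness for each pair of properties,
valid at every sample size. Corollary~\ref{cor:tri} excludes all three
together.

\begin{center}\small
\begin{tabular}{@{}lccc@{}}
\toprule
Forecaster & Admissible & Self-consistent & Minimax\\
\midrule
Conjugate $\delta^*$ & \checkmark & \checkmark & $\times$\\
Harmonic prior $\delta^{d-2}$ & \checkmark & $\times$ & \checkmark\\
Theorem~\ref{thm:stein}, $a=(d-2)/(1+\sqrt d)$ & $\times$ & \checkmark & \checkmark\\
\bottomrule
\end{tabular}
\end{center}

\section{The Bernoulli Exception}\label{sec:nef}

Now let $P_\theta(\mathrm{d}x)=e^{\eta x-\kappa(\eta)}\nu(\mathrm{d}x)$ be
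a nondegenerate exponential family on $\R$ that is regular, meaning that
its natural parameter space is open. The mean $\theta=\kappa'(\eta)$ ranges
over the interior $\Theta$ of the convex hull of $\operatorname{supp}\nu$.
Write $\eta_y$ for the natural parameter with mean $y$, and
$V(y)=\kappa''(\eta_y)$.

\paragraph{Standing assumptions.}
The prior $\Pi$ is a probability measure with $\int|\theta|\dx\Pi<\infty$,
and on some interval it is bounded below by a positive multiple of Lebesgue
measure. It may otherwise have atoms, gaps, or singular parts. The
forecaster is the posterior mean $\delta_n=\E_\Pi[\theta\mid S_n]$.

\paragraph{Intuition for Theorem~\ref{thm:nef}.}
The posterior mean is always a martingale under the posterior predictive
law. That law is more dispersed than the plug-in law, unless the support has
two points. A function with the same expectation under both cannot be
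strictly convex or strictly concave where they put their mass. So the second
derivative of the posterior mean nearly vanishes at closely spaced points,
although it varies slowly.

\medskip
Fix a compact interval $\Theta_0\subset\Theta$. For $y\in\Theta_0$ and a
sample size $N$, put
\begin{gather*}
 I(y,\eta)=\kappa(\eta)-\kappa(\eta_y)-y(\eta-\eta_y)\ge0,\qquad
 \Lambda(y)=-\log\int e^{-NI(y,\eta)}\dx\Pi\ge0,\\
 \Pi_y=e^{\Lambda(y)-NI(y,\cdot)}\,\Pi,\qquad D(y)=\int\theta\dx\Pi_y .
\end{gather*}
Thus $\Pi_y$ is the posterior given $S_N=Ny$, and
$D'(y)=N\operatorname{Cov}_{\Pi_y}(\theta,\eta)$. Call $y$ \emph{good} if
$\Lambda(y)\le\log^2N$ and $D'(y)\ge N^{-2}$. Constants below do not depend
on $N$ or $y$, and $N$ is large.

\begin{lemma}[Flatness at good points]\label{lem:flat}
Suppose $\nu$ has at least three support points and $\delta$ is
self-consistent at $n=N-1$. Then $D''(y)=O(N^{-p})$ for every $p$,
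uniformly over good $y$.
\end{lemma}

\begin{proof}
Fix an integer $k\ge1$ and a good $y$. Put $\ell=N^{1/4}$,
$\zeta=\eta-\eta_y$, $W=\{|\zeta|\le N^{-1/3}\}$, and $g(t)=\delta_N(t)$,
defined by the posterior-mean formula. Call a quantity \emph{negligible} if
it is $O(e^{-c\ell})$ for some $c>0$.

\smallskip\noindent\emph{Localization.}
For $m\in\{n,N\}$ and $|t-Ny|\le5k\ell$, the posterior given $S_m=t$ is
proportional to
\[
 \exp\{\Lambda(y)+(t-my)\zeta-mI(y,\eta)\}\,\Pi .
\]
On $W$ this measure is $(1+o(1))\Pi_y$. Off $W$, convexity gives
$I\ge cN^{-1/3}|\zeta|$, so its density with respect to $\Pi$ is at most
$\exp(-c'N^{2/3}|\zeta|)$. Hence the complement of $W$ contributes
negligibly to the posterior expectation of $(1+|\theta|)(1+|\zeta|)^j$, for
each $j$. Because $g^{(j)}(t)$ is the joint posterior cumulant of $\theta$
and $j$ copies of $\eta$, it follows that
\begin{equation}\label{eq:deriv}
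 g^{(j)}(t)=O(N^{-j/3})\qquad(j\ge0,\ |t-Ny|\le5k\ell).
\end{equation}
Since $D'(y)\ge N^{-2}$, each of these posteriors also satisfies
\begin{equation}\label{eq:var}
 \operatorname{Var}(\theta\mid W)\ge cN^{-3}.
\end{equation}

\smallskip\noindent\emph{Near-zeros of $g''$.}
Let $s$ satisfy \eqref{eq:sc} and $|s-Ny|\le4k\ell$. Let $\Pi'$ be the
posterior given $S_n=s$, with mean $\hat\theta$, and put
$\bar P=\int P_\theta\dx\Pi'$. The tower property and \eqref{eq:sc} give
\begin{equation}\label{eq:two}
 \int g(s+x)\,\bar P(\mathrm{d}x)=\hat\theta
 =\int g(s+x)\,P_{\hat\theta}(\mathrm{d}x).
\end{equation}
The region $|x|>\ell$ contributes negligibly to both sides. On the left,
\[
 \int_{|x|>\ell}|g(s+x)|\,\bar P(\mathrm{d}x)
 \le\int|\theta|\,P_\theta(|X|>\ell)\dx\Pi',
\]
and the $P_\theta$ have uniform exponential tails on $W$. For the right
side, \eqref{eq:var} shows that $\Pi'$ gives mass at least $cN^{-3}$ to each
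of $W\cap\{\theta>\hat\theta\}$ and $W\cap\{\theta<\hat\theta\}$. We have
$\mathrm{d}P_\theta/\mathrm{d}P_{\hat\theta}\ge\frac12$ on the first set
when $x\ge0$, and on the second when $x\le0$. Hence
$P_{\hat\theta}\le CN^3\bar P$, and the bound for the left side applies.

Let $\Pi''=\Pi'(\cdot\mid W)$, with mean $\theta''$, and put
$\rho=\int P_\theta\dx\Pi''-P_{\theta''}$. This signed measure annihilates
affine functions, has uniform exponential tails, and differs negligibly
from $\bar P-P_{\hat\theta}$ in total variation. Its density with respect to
$P_{\theta''}$ is convex in $x$, so it is negative only on an interval.
Subtracting a chord shows that $\rho$ gives a nonnegative integral to convex
functions; this is the two-crossings argument of \citet{shaked}. Thus
$K(u)=\int(x-u)_+\,\rho(\mathrm{d}x)\ge0$, and $K$ decays exponentially in
both directions.

If $\mu_j$ denotes the $j$th central moment of $P_\theta$, then
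\[
 \frac{\mathrm{d}^2}{\mathrm{d}\theta^2}\E_\theta X^2
 =\frac{\mu_4}{\mu_2^2}-\frac{\mu_3^2}{\mu_2^3}-1 .
\]
This is the residual variance when the square of the standardized
observation is regressed linearly on that observation. It is positive
because there are at least three support points. So \eqref{eq:var} gives
$2\int K=\int x^2\rho(\mathrm{d}x)\ge cN^{-3}$, and then
$\int_{-\ell}^{\ell}K\ge c'N^{-3}$.

Extend $g(s+\cdot)$ from $[-\ell,\ell]$ along its tangents at the endpoints.
By \eqref{eq:deriv}, \eqref{eq:two}, and the tail bounds, the
$\rho$-integral of the extension is negligible. That integral equals
$\int_{-\ell}^{\ell}g''(s+u)K(u)\dx u$. By the mean value theorem, $g''$ is
negligible at some point within $\ell$ of $s$.

\smallskip\noindent\emph{Interpolation.}
Choose $x_-,x_+\in\operatorname{supp}\nu$ on either side of $\Theta_0$. The
support of $S_n$ contains every $jx_++(n-j)x_-$, $0\le j\le n$. So for each
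$i=0,\dots,k-1$ some $s$ within $O(1)$ of $Ny+4i\ell$ satisfies
\eqref{eq:sc}. This gives $k$ points within $5k\ell$ of $Ny$, at least
$\ell$ apart, at which $g''$ is negligible. Lagrange interpolation with
remainder and \eqref{eq:deriv} give
$g''(Ny)=O(\ell^kN^{-k/3})=O(N^{-k/12})$. Finally, $D''(y)=N^2g''(Ny)$ and
$k$ is arbitrary.
\end{proof}

\begin{theorem}[Self-consistency characterizes conjugacy]\label{thm:nef}
If $\nu$ has two support points, $\delta$ is self-consistent for every
prior. If it has at least three, then under the standing assumptions the
following are equivalent:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\delta$ is self-consistent;
\item $\delta$ is self-consistent at infinitely many $n$;
\item $\Pi(\mathrm{d}\eta)\propto e^{\alpha\eta-\beta\kappa(\eta)}\dx\eta$
on the whole natural parameter space, for some $\alpha,\beta$.
\end{enumerate}
\end{theorem}

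\begin{proof}
A law on two given points is determined by its mean. In that case the
plug-in and posterior predictive laws coincide, and the tower property
gives \eqref{eq:sc}.

Under (iii), the posterior density $p(\eta)$ satisfies
$p'=\{S_n+\alpha-(n+\beta)\theta\}p$, and $(1+|\theta|)p$ is integrable.
So $p$ has limits at both ends of the parameter space. They are zero,
because $1+|\theta|$ is not integrable at either end. Integrating gives the
formula $(n+\beta)\delta_n=S_n+\alpha$ of \citet{dy}, which implies (i).
It remains to show that (ii) implies (iii). Let $N\to\infty$ through values
for which $\delta$ is self-consistent at $N-1$.

\smallskip\noindent\emph{Every point is good.}
Choose a nondegenerate compact interval $J\subset\Theta$ interior to the
region where $\Pi$ is bounded below, and take $\Theta_0\supset J$. For
$y\in J$ we have $\Lambda(y)\le\log N$, and $\Pi_y\ge c\dx\eta$ on
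$|\eta-\eta_y|\le N^{-1/2}$. Writing the covariance as a double integral
gives $D'(y)\ge c'/N$. So every point of $J$ is good.

Let $J_N$ be the component of the closed set of good points that contains
$J$, and put $\xi(y)=N(D(y)-y)$. By Lemma~\ref{lem:flat} there are
$\alpha_N,\beta_N$ such that, on $J_N$,
\begin{equation}\label{eq:affine}
 \xi(y)=\alpha_N-\beta_Ny+O(N^{-1}),\qquad \xi'(y)=-\beta_N+O(N^{-1}).
\end{equation}
In the notation of that lemma, $\Lambda'=-N\int\zeta\dx\Pi_y$. Also
$N\int I\dx\Pi_y\le\Lambda$, because the relative entropy of $\Pi_y$ with
respect to $\Pi$ is nonnegative. On $W$ we have
$\theta-y=V(y)\zeta+O(I)$, and the complement of $W$ is negligible. Hence
\begin{equation}\label{eq:ode}
 \xi=-V\Lambda'+O(1+\Lambda)\qquad\text{on }J_N .
\end{equation}
Divide by $V$ and integrate over two disjoint subintervals of $J$. With
\eqref{eq:affine} this gives $\alpha_N,\beta_N=O(\log N)$. Then
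\eqref{eq:ode} and Gr\"onwall's inequality give $\Lambda=O(\log N)$ on
$J_N$, while \eqref{eq:affine} gives $D'=1+o(1)$ there. Both inequalities
defining a good point are thus strict on $J_N$. So $J_N$ is relatively open
as well as closed, and $J_N=\Theta_0$.

\smallskip\noindent\emph{Identification of the prior.}
For smooth $\chi$ supported in the interior of $\Theta_0$, let
$\varphi_N^\chi(\eta)=\sqrt N\int\chi(y)e^{-NI(y,\eta)}\dx y$. By Laplace's
method, $\varphi_N^\chi$ converges locally in $C^1$ to
$\varphi(\eta)=\sqrt{2\pi V(\theta)}\,\chi(\theta)$. Outside a compact
neighborhood of the support of $\varphi$, both $\varphi_N^\chi$ and its
derivative are $O(e^{-cN}(1+|\theta|))$. Multiply the first relation in
\eqref{eq:affine} by $\sqrt N\chi(y)e^{-\Lambda(y)}$ and integrate in $y$.
Since $\partial_\eta I=\theta-y$, we get
\[
 \int\bigl\{(\varphi_N^\chi)'+\alpha_N\varphi_N^\chi
 -\beta_N\varphi_N^{y\chi}\bigr\}\dx\Pi\longrightarrow0 .
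\]
Take two nonzero nonnegative $\chi$ supported in disjoint subintervals of
$J$. The resulting linear system for $(\alpha_N,\beta_N)$ has an invertible
limiting matrix, so $(\alpha_N,\beta_N)$ converges to some
$(\alpha,\beta)$. Therefore
$\int\{\varphi'+(\alpha-\beta\kappa')\varphi\}\dx\Pi=0$ for every such test
function $\varphi$. This says that $e^{-\alpha\eta+\beta\kappa}\Pi$ has
distributional derivative zero where $\theta$ is interior to $\Theta_0$.
Letting $\Theta_0$ exhaust $\Theta$ proves (iii).
\end{proof}

\section{Discussion}\label{sec:disc}

For binary data a plug-in forecast can represent any predictive law, so a
Bayesian pays nothing for self-consistency. With a third support point the
same requirement selects the conjugate priors. In the normal model it does
so even when the prior may change with the sample size, and Stein's
phenomenon then makes it incompatible with admissibility and bounded risk.
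The conflict concerns exact admissibility: by Theorem~\ref{thm:stein}(i), a
self-consistent forecaster can have risk within $O(n^{-3/2})$ of an
admissible minimax rule, uniformly in $\theta$.

Three questions are left open. Outside the normal model, we have not
removed the local lower bound on the prior in Theorem~\ref{thm:nef}, nor
treated priors that vary with $n$. In the normal model, we do not know
whether an order-dependent self-consistent forecaster can be nonlinear and
admissible at two non-adjacent sample sizes. Finally, the proof of
Lemma~\ref{lem:zeros} needs a forecast covariance that does not depend on
the data, so the case of unknown variance requires a different argument.

\end{document}
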